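# Budget-Optimal Length Prediction: How Many Generations Does Each Prompt Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-length predictors for LLM serving can be scored by their mean absolute error to each prompt's median length. That median is observable only through repeated generation, so a fixed budget must be divided between repeating prompts and covering new ones. We determine the optimal rate for this problem.

Consider any class of $[0,M]$-valued predictors of pseudo-dimension $d$. With no assumption on the length distributions or on model fit, a sequential rule using $B\ge4d$ generations has expected excess error of order at most
$$M\delta+\delta\int_\delta^1\frac{\omega(u)}{u^2}\,du,\qquad \delta=\sqrt{d/B}.$$
Here $\omega(u)$ is the average width of a prompt's central interquantile interval of mass $u$, and the rule does not know it. If the class realizes every $\{0,M\}$ pattern on $d$ inputs, this bound is minimax optimal up to a universal constant, for every $\omega$.

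For such classes and $\omega(u)=Mu$, the optimal exponent of $d/B$ is $1/4$ with equal repeats, $1/3$ with the best schedule fixed in advance, and $1/2$ with sequential sampling. For bounded linear predictors over a convex body, a polynomial-time algorithm attains the upper bound within a factor $O(\log B)$.

## 1 Introduction

An LLM server reserves memory and orders requests before it knows how long the responses will be. This has motivated predictors that estimate output length from the prompt or from its hidden representation (Jin et al., 2023; Shahout et al., 2025).

Wang et al. (2026) observe that a prompt determines a whole distribution of lengths, often with a long tail. They generate each training prompt $r$ times and train on the sample median (ProD-M) or the histogram (ProD-D). They report the mean absolute error (MAE) to the prompt-level median. They then ask whether repeating prompts is worthwhile when the total number of generations is fixed.

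Their experiments suggest that it often is, but their theorem does not decide the question. It assumes an exactly linear median and symmetric noise, and it does not charge for repeats. Inexact predictors matter in practice: on their chat benchmark, the best error is about twice the noise radius.

In this work, we answer the budget question in the minimax sense, for inexact predictors and arbitrary length distributions. Throughout, predictors are bounded and have pseudo-dimension at most $d$, and the budget is $B$ generations.

*(i)* One sequential rule achieves an error governed by an explicit integral of the average interquantile width (Theorem 1). For linear predictors over a convex body, a polynomial-time algorithm loses only a factor $O(\log B)$ (Theorem 2).

*(ii)* For classes that realize all extreme patterns on $d$ inputs, the same integral is a lower bound for every adaptive method and every width profile (Theorem 3).

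*(iii)* For these classes and a linear profile, no choice of a common $r$ comes close (Theorem 4). Up to logarithms, excess error $\epsilon$ costs $d/\epsilon^4$ generations with equal repeats, $d/\epsilon^3$ with the best predetermined schedule, and $d/\epsilon^2$ with sequential sampling.

The last order would be needed even if every generation revealed the exact median.

**Organization.** Section 2 presents the model and the two algorithms. Section 3 gives the lower bounds. Section 4 discusses related work, and Section 5 concludes. Proofs are in Appendix A.

## 2 Proposed Approach

We begin with two observations, formulate the problem, and then develop a sampling rule and a computationally efficient variant.

### 2.1 Key Observations

**Pooling generations can learn the wrong target.** Suppose that all prompts share one representation. Two thirds of them have length $M$ with probability $0.6$ and length $0$ otherwise. The rest always have length $0$. The pooled median is $0$, whose MAE to the prompt medians is $2M/3$, whereas predicting $M$ gives $M/3$.

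Single-sample training targets the pooled distribution. So does ProD-D, because its expected loss does not depend on $r$.

**Accurate labels are needed only on average.** Labelling every prompt accurately multiplies the cost of a label by the number of prompts. However, quadrupling a prompt's sample moves its median by roughly the width of a narrow interquantile interval, and this width is visible in the data. We can therefore refine a random subset of prompts, favouring the wide ones, and reweight their corrections.

### 2.2 Formulation: Learning under a Generation Budget

An *instance* $P$ is a distribution over pairs $(z,F)$. Here $z$ is a prompt's representation and $F$ is the distribution function of its output length. The prompt's median is $m=\inf\{t:F(t)\ge1/2\}$.

A learner may draw independent prompts for free and sees only their representations. It may adaptively request independent generations from any prompts drawn so far, at most $B$ in total. It then returns a predictor $\hat f$. Given a class $\mathcal F$ of functions into $[0,M]$, define
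$$R(f)=\mathbb E|f(z)-m|,\qquad \mathcal E_P(\hat f)=\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f).$$
Thus $R$ is the metric reported by Wang et al. (2026), with the true median replacing their 16-sample proxy. It differs from the error against one fresh generation.

We clip all lengths to $[0,M]$. This leaves $|a-m|-|a'-m|$ unchanged for $a,a'\in[0,M]$, so it places no restriction on the tails.

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(z,t):f(z)>t\}$. We assume that it is at most $d\ge1$. For measurability, we assume that every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass. Throughout,
$$B\ge4d,\qquad \delta=\sqrt{d/B},$$
and $c,C$ denote positive universal constants.

Let $\mu(t)=2F(t)-1$, so that $\mu(t)\ge0$ exactly when $t\ge m$. The *width profile* of $P$ is
$$\omega_P(u)=\mathbb E\int_0^M\mathbf 1\{|\mu(t)|\le u\}\,dt,\qquad 0\le u\le1 .$$
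It is the average distance between a prompt's lower $(1-u)/2$ quantile and its upper $(1+u)/2$ quantile.

A *profile* is any nondecreasing, right-continuous $\omega:[0,1]\to[0,M]$ with $\omega(1)=M$. For $0<\varepsilon\le1$, put
$$\Psi_\omega(\varepsilon)=M\varepsilon+\varepsilon\int_\varepsilon^1\frac{\omega(u)}{u^2}\,du .$$
Writing $\Psi_P$ for $\Psi_{\omega_P}$, Fubini's theorem gives
$$\Psi_P(\varepsilon)=\mathbb E\int_0^M\frac{\varepsilon}{\max(|\mu(t)|,\varepsilon)}\,dt. \tag{2.1}$$
In particular, $\Psi_P(\varepsilon)$ is nondecreasing and $\Psi_P(\varepsilon)/\varepsilon$ is nonincreasing.

### 2.3 Estimation by Sequential Sampling

**SignedMed.** Let $K$ be the largest integer with $4^K\le B/(4d)$. For a given prompt, let $\hat\mu_l$ and $\hat m_l$ be the empirical versions of $\mu$ and $m$ from its first $4^l$ generations. Define
$$w_l=\frac1M\int_0^M\frac{dt}{1+4^l\hat\mu_l(t)^2},\qquad q_0=1,\qquad q_l=\min_{k<l}2^{-k}w_k\quad(l\ge1).$$
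The quantity $w_l$ is a smoothed interquantile width, and $q_l$ is known before level $l$ is sampled.

Draw one uniform $U\in[0,1]$ for the prompt. Visit levels $l=0,1,\dots,K$ for as long as $U\le q_l$, and assign the loss
$$\hat\ell(a)=|a-\hat m_0|+\sum_{l=1}^K\frac{\mathbf 1\{U\le q_l\}}{q_l}\bigl(|a-\hat m_l|-|a-\hat m_{l-1}|\bigr). \tag{2.2}$$
The label is therefore a signed combination of a few sample medians.

Process fresh prompts until the budget runs out, discarding the unfinished one. If $N$ prompts are completed, return $\hat f\in\mathcal F$ that minimizes
$$\hat R(f)=\frac1N\sum_{i=1}^N\hat\ell_i(f(z_i))$$
to within $M\delta$.

**Theorem 1 (Distribution-free upper bound).** *For every instance $P$, SignedMed uses at most $B$ generations and satisfies*
$$\mathbb E\sup_{f\in\mathcal F}|\hat R(f)-R(f)|\le C\Psi_P(\delta),\qquad \mathcal E_P(\hat f)\le C\Psi_P(\delta).$$

For example, suppose that each prompt $x$ has density at least $1/\sigma(x)$ between its quartiles, and let $\bar\sigma=\mathbb E\sigma(x)$. Then $\omega_P(u)\le\bar\sigma u$ for $u<1/2$, and the bound becomes
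$$C\sqrt{d/B}\,\bigl(M+\bar\sigma\ln(B/d)\bigr).$$
Only the mean noise scale enters, so the scales may themselves be heavy-tailed across prompts. In this example, the proof shows that a prompt receives $O(1+(\bar\sigma/M)\ln(B/d))$ generations on average.

### 2.4 Prediction in Polynomial Time

The negative weights in (2.2) make $\hat R$ nonconvex, even for linear predictors. We can avoid them by asking a weaker question about each prompt: is its median below the current prediction, above it, or close to it relative to our uncertainty? Each answer gives a convex surrogate loss.

Let $\mathcal F=\{z\mapsto\theta^\top z:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is a convex body and all predictions lie in $[0,M]$. We describe the algorithm in units where $M=1$. Put $\varepsilon=\delta\ln B$. If $\varepsilon>1$, return any predictor. Otherwise, set
$$J=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad r_l=4^l\lceil6\ln B\rceil,\qquad \eta=c\varepsilon$$
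for a sufficiently small $c$.

**ConvexMed.** In round $i$, let $p_i$ be the density on $\Theta$ proportional to $\exp(-\eta\sum_{k<i}\tilde\ell_k)$.

1. Compute $\theta_i\in\Theta$ with $|\theta_i^\top z-\mathbb E_{p_i}\theta^\top z|\le\varepsilon$ for all representations $z$.
2. Draw a prompt with representation $z$, and put $a=\theta_i^\top z$. Compute $s$ with $\varepsilon\le s-\mathbb E_{p_i}|\theta^\top z-a|\le2\varepsilon$.
3. Draw a uniform $U$. Visit levels $l=0,\dots,J$ for as long as $U\le q_l:=s2^{-l}/3$. At level $l$, form $\hat\mu_l$ from the first $r_l$ generations. Stop at the first verdict:
   - If $|\hat\mu_l(a)|\ge2^{-l}$, the verdict is $\psi(y)=\operatorname{sgn}(\hat\mu_l(a))(y-a)$.
   - Otherwise, if $\hat\mu_l(a-s/2)\le-2^{-l}$ and $\hat\mu_l(a+s/2)\ge2^{-l}$, the verdict is $\psi(y)=|y-a|$.
4. If a verdict was reached at level $l$, set $\tilde\ell_i(\theta)=\psi(\theta^\top z)/q_l$. Otherwise set $\tilde\ell_i=0$.

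Run at most $B$ rounds, stopping before more than $B/2$ generations are used. Then select among the running averages $\bar\theta_n=n^{-1}\sum_{i\le n}\theta_i$ by SignedMed, with budget $\lfloor B/2\rfloor$ and dimension $\lceil\log_2B\rceil$.

**Theorem 2 (Efficient upper bound).** *For this linear class, every $B\ge\max(4d,64)$ and every instance $P$, ConvexMed uses at most $B$ generations and satisfies*
$$\mathcal E_P(\hat f)\le C\,\Psi_P(\delta)\ln B.$$
*Suppose that $\Theta$ has a membership oracle and lies between two known concentric balls with radius ratio $\chi$. Then a randomized implementation has the same guarantee and uses $\operatorname{poly}(d,B,\chi)$ arithmetic operations and oracle calls.*

## 3 Budget Fairness

We say that $\mathcal F$ *contains a $d$-cube* if it realizes every vector in $\{0,M\}^d$ on some representations $z^1,\dots,z^d$. Linear predictors on $\mathbb R^d$ clipped to $[0,M]$ are one example. Another, also covered by Theorem 2, is $\Theta=[0,M]^d$ with representations in the probability simplex. The lower bounds below allow $\hat f\notin\mathcal F$.

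### 3.1 The Optimal Use of a Budget

**Theorem 3 (Lower bound for every profile).** *Suppose that $\mathcal F$ contains a $d$-cube. For every profile $\omega$ and every learner that uses at most $B$ generations in expectation on each instance,*
$$\sup_{P:\ \omega_P\le\omega}\mathcal E_P(\hat f)\ge\frac1{48}\Psi_\omega(\delta).$$

By Theorems 1 and 3, the minimax error for these classes is of order $\Psi_\omega(\sqrt{d/B})$. One rule attains it for all profiles simultaneously.

Theorem 3 also settles a worst-case question in nested simulation. Giles and Haji-Ali (2019) estimate $p=\mathbb P(\mathbb E[X\mid Y]\ge0)$ to root mean squared error $\epsilon$ at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$. They assume bounded normalized moments and a bounded density of the normalized margin near zero.

Take $d=M=1$ and $\omega(u)=\min(2u,1)$ in our proof. The hard instances then correspond to $X\in\{-1,1\}$ with $|\mathbb E[X\mid Y]|$ uniform on $[0,1/2]$, so they satisfy those assumptions uniformly. Thresholding an estimate $\hat p$ at $1/2$ gives excess error at most $2|\hat p-p|$. Hence every estimator has worst-case error at least $c\ln B/\sqrt B$, and their squared logarithm is necessary under these assumptions.

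### 3.2 The Price of Fixing Repeats in Advance

A learner is *predetermined* if its allocation depends on the representations and its own randomness, but not on the observed lengths. It uses *equal repeats* if, in addition, every sampled prompt receives the same fixed number $r$ of generations.

**Theorem 4 (Three protocols).** *Suppose that $\mathcal F$ contains a $d$-cube. Over instances with $\omega_P(u)\le Mu$, the minimax value of $\mathcal E_P/M$ has the following bounds, up to universal constants.*

| Protocol | Lower bound | Upper bound |
|---|---|---|
| Equal repeats, best $r$ | $(d/B)^{1/4}\,[\ln(B/d)]^{-1/4}$ | $(d/B)^{1/4}$ |
| Predetermined | $(d/B)^{1/3}$ | $(d/B)^{1/3}$ |
| Sequential | $(d/B)^{1/2}\ln(B/d)$ | $(d/B)^{1/2}\ln(B/d)$ |

The first lower bound applies to every way of processing equal repeats, including ProD-M and ProD-D. The first upper bound uses ordinary sample-median labels. Those labels are therefore nearly minimax within their protocol, and the polynomial loss comes from the allocation.

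## 4 Related Work and More Discussions

**Repeated supervision.** Wang et al. (2026) and Zheng et al. (2026) train length predictors with a common number of repeats. Frongillo et al. (2019) study regression targets that require several labels per input.

The closest learning result is that of Zhang and Amini (2026). They analyze voting ensembles with equal repeats under a power-law margin condition, and prove lower bounds through the spectrum of the binomial channel. The equal-repeats row of Theorem 4 adapts their idea and is included for comparison. The predetermined lower bound uses a localized version of the same perturbation.

**Nested simulation.** Random truncation of a telescoping sum is due to McLeish (2011) and Rhee and Glynn (2015), following multilevel Monte Carlo (Giles, 2008). Blanchet et al. (2019) apply it to quantiles under regularity conditions. Spending more samples near a threshold is due to Broadie et al. (2011), and Giles and Haji-Ali (2019) combine this with multilevel estimation. SignedMed builds on these ideas. Its width-based continuation probabilities handle all thresholds and all predictors at once, without regularity conditions.

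Y. Wang et al. (2022) compare adaptive and equal allocation for scalar functionals in infinite-armed bandits. Two recent preprints study optimal replication for nested expectations of convex losses (arXiv:2612.50848) and for a distribution of means (arXiv:2612.50815).

**Conditional stochastic optimization.** Hu et al. (2020) obtain $\tilde O(d/\epsilon^4)$ samples for sample average approximation with Lipschitz losses of conditional means. Multilevel gradient methods improve the dependence on $\epsilon$ under smoothness (Hu et al., 2021). In our problem, neither the loss nor the median is smooth.

The three-point test in ConvexMed resembles that of Agarwal et al. (2011). Matching the test scale to an exponential-weights distribution is in the spirit of Bubeck et al. (2017). The shrinking-body argument is standard (Hazan et al., 2007).

**More discussion.** Our lower bounds use prompts with two possible lengths. They do not exclude faster rates for well-specified predictors or smooth length distributions. We count generations rather than tokens, although no generation needs to run beyond $M$ tokens. We have not optimized constants or run experiments, so we make no claim about the gain at a particular practical budget.

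## 5 Conclusion

For bounded classes of pseudo-dimension $d$ that contain a $d$-cube, the minimax error for learning prompt-level medians from $B$ generations is of order $\Psi_\omega(\sqrt{d/B})$. It is attained by sampling each prompt once and continuing at random according to its observed interquantile width. Under a linear profile, fixing the repeats in advance loses a polynomial factor. Whether the extra logarithm in the polynomial-time guarantee can be removed remains open.

## A Theoretical Analysis

By scaling, take $M=1$. For a prompt, write
$$g_\varepsilon=\int_0^1\frac{dt}{\max(|\mu(t)|,\varepsilon)}.$$
Then $g_\varepsilon\ge1$, and $\Psi_P(\varepsilon)=\varepsilon\,\mathbb Eg_\varepsilon$ by (2.1).

We regard each prompt's generations as drawn in advance, independently of $U$. The statistics at every level are then defined whether or not that level is visited. Auxiliary lemmas are collected in Section A.5.

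### A.1 Proof of Theorem 1

Let $T$ be the number of generations spent on a prompt, so $T\le4^K\le B/4$. Put
$$\Delta_l=|\hat m_l-\hat m_{l-1}|,\qquad V=1+2\sum_{l=1}^K\frac{\mathbf 1\{U\le q_l\}}{q_l}\Delta_l .$$
Both $|\hat\ell(0)|$ and $\int_0^1|\hat\ell'|$ are at most $V$. Averaging (2.2) over $U$ gives $|a-\hat m_K|$. Lemma 2 therefore yields
$$\mathbb E\sup_f|\hat R(f)-R(f)|\le C\delta\sqrt{\mathbb ET\cdot\mathbb EV^2}+\mathbb E|\hat m_K-m|. \tag{A.1}$$
We bound the three expectations on the right, first conditionally on the prompt.

**Empirical and true widths.** Define
$$\bar w_l=\int_0^1\frac{dt}{1+4^l\mu(t)^2},\qquad Z_l=2\bigl(1+4^l\|\hat\mu_l-\mu\|_\infty^2\bigr).$$
The sequence $\bar w_l$ is positive and nonincreasing. By Lemma 1(a), $\mathbb EZ_l^3\le C$. The inequality $1+x^2\le2(1+y^2)(1+(x-y)^2)$ gives
$$\bar w_l/Z_l\le w_l\le Z_l\bar w_l .$$
If $t$ lies strictly between $m$ and $\hat m_l$, exactly one of $\mu(t)$ and $\hat\mu_l(t)$ is negative. Then $|\mu(t)|\le\|\hat\mu_l-\mu\|_\infty$, so $Z_l/(1+4^l\mu(t)^2)\ge1$. Integrating over such $t$ gives
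$$|\hat m_l-m|\le Z_l\bar w_l. \tag{A.2}$$
Consequently, for $l\ge1$,
$$\Delta_l\le(Z_l+Z_{l-1})\bar w_{l-1},\qquad q_l\le2^{1-l}Z_{l-1}\bar w_{l-1},\qquad \frac1{q_l}\le\frac1{\bar w_{l-1}}\sum_{j<l}2^jZ_j. \tag{A.3}$$

Splitting the sum at $2^l=1/|y|$ shows that
$$\sum_{l=0}^K\frac{2^l}{1+4^ly^2}\le\min\bigl(2^{K+1},4/|y|\bigr).$$
Since $2\delta\le2^{-K}<4\delta$, it follows that
$$\sum_{l=0}^K2^l\bar w_l\le4g_\delta. \tag{A.4}$$

**Cost.** By (A.3) and (A.4),
$$\mathbb ET\le1+\sum_{l=1}^K4^l\,\mathbb Eq_l\le Cg_\delta.$$

**Second moment.** The probabilities $q_l$ are nonincreasing. Averaging over $U$ therefore gives
$$\mathbb EV^2\le C+C\sum_{1\le k\le l\le K}\mathbb E\frac{\Delta_k\Delta_l}{q_k}. \tag{A.5}$$
In (A.3), the factor $\bar w_{k-1}$ cancels between $\Delta_k$ and $1/q_k$. By Hölder's inequality,
$$\mathbb E\frac{\Delta_k\Delta_l}{q_k}\le\bar w_{l-1}\sum_{j<k}2^j\,\mathbb E\bigl[(Z_k+Z_{k-1})(Z_l+Z_{l-1})Z_j\bigr]\le C2^k\bar w_{l-1}.$$
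Summing over $k\le l$ and using (A.4) gives $\mathbb EV^2\le Cg_\delta$.

**Bias.** By (A.2) and (A.4),
$$\mathbb E|\hat m_K-m|\le C\bar w_K\le C\delta g_\delta.$$

Average these three bounds over the prompt and substitute into (A.1). The result is $C\delta\,\mathbb Eg_\delta=C\Psi_P(\delta)$. Finally,
$$R(\hat f)-\inf_{\mathcal F}R\le2\sup_f|\hat R(f)-R(f)|+\delta,$$
and $\delta\le\Psi_P(\delta)$. ∎

### A.2 Proof of Theorem 2

If $\varepsilon>1$, the claim follows from $\Psi_P(\delta)\ge\delta$. Assume $\varepsilon\le1$, and write $g=g_\varepsilon$ and $\Gamma=\mathbb Eg$. It suffices to prove the bound $C\varepsilon\Gamma$, because
$$\varepsilon\Gamma=\Psi_P(\varepsilon)\le\Psi_P(\delta)\ln B.$$
We will use $\varepsilon^2\ge1/B$, $\varepsilon\le2^{-J}<2\varepsilon$ and $\varepsilon\le s\le3$.

**One round.** Condition on the past, the current prompt, $a$ and $s$. Let $Y=\theta^\top z$ with $\theta\sim p_i$. Let $\tau$ be the first level that would give a verdict if all levels were visited. If there is none, put $\tau=J$ and $\psi=0$. Then
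$$\tilde\ell_i(\theta)=W\psi(\theta^\top z),\qquad W=\mathbf 1\{U\le q_\tau\}/q_\tau,\qquad \mathbb E_UW=1.$$
Let $G$ be the event that $\|\hat\mu_l-\mu\|_\infty<2^{-l}$ for all $l\le J$. Lemma 1(a) gives
$$\mathbb P(G^c)\le2(J+1)B^{-3}\le B^{-2}.$$

We claim that on $G$,
$$s2^\tau\le8g. \tag{A.6}$$
This is immediate if $\tau\le1$. Otherwise, level $l=\tau-1\ge1$ gave no verdict. Hence $|\mu(a)|<2^{1-l}$, and either $\mu(a-s/2)>-2^{1-l}$ or $\mu(a+s/2)<2^{1-l}$. By monotonicity, $|\mu|<2^{1-l}\le1$ on an interval of length $s/2$. That interval lies in $[0,1]$, because $|\mu|=1$ outside $[0,1]$. Thus $g\ge s2^l/4$, which proves (A.6).

Let $T_i$ be the cost of the round. We always have
$$T_i\le r_J\le 7B/\ln B,\qquad \mathbb E_UT_i\le\sum_{l\le\tau}q_lr_l\le Cs2^\tau\ln B,$$
and $\mathbb E_U(Ws)^2=3s2^\tau\le9/\varepsilon$. Combining these with (A.6) and the bound on $\mathbb P(G^c)$ gives
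$$\mathbb ET_i\le Cg\ln B,\qquad \mathbb E(Ws)^2\le Cg. \tag{A.7}$$

**Validity of the surrogate.** On $G$, every $y\in[0,1]$ satisfies
$$|a-m|-|y-m|\le\mathbb E_{p_i}\psi(Y)-\psi(y)+4\varepsilon g. \tag{A.8}$$
There are three cases.

- *Linear verdict.* The sign of $\hat\mu_\tau(a)$ equals that of $\mu(a)$, so it is a subgradient of $|\cdot-m|$ at $a$. The left side is at most $-\psi(y)$. Step 1 gives $\mathbb E_{p_i}\psi(Y)\ge-\varepsilon$.
- *Absolute-value verdict.* Here $|a-m|\le s/2$. The left side is at most $2|a-m|-|y-a|\le s-\psi(y)$. Step 2 gives $s\le\mathbb E_{p_i}\psi(Y)+2\varepsilon$.
- *No verdict.* Here $|\mu(a)|<2^{1-J}<4\varepsilon$. By monotonicity, $|\mu|<4\varepsilon$ strictly between $a$ and $m$. Hence $|a-m|\le4\varepsilon g$.

Outside $G$, inequality (A.8) holds after adding $2$ to its right side, because $\psi$ is 1-Lipschitz.

**Exponential weights.** All surrogates are convex, so $p_i$ is log-concave, and so is the law of $Y-a$. We have
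$$|\tilde\ell_i|\le W|Y-a|,\qquad \mathbb E_{p_i}|Y-a|\le s,\qquad \eta Ws\le3c.$$
For small enough $c$, Lemma 1(c) and the inequality $e^{-x}\le1-x+x^2e^{|x|}$ give
$$\ln\mathbb E_{p_i}e^{-\eta\tilde\ell_i}\le-\eta\,\mathbb E_{p_i}\tilde\ell_i+C\eta^2(Ws)^2. \tag{A.9}$$

Ignore the budget for the moment, and fix a number of rounds $n$. For $\theta^\circ\in\Theta$, let $\rho$ be uniform on $(1-\varepsilon)\theta^\circ+\varepsilon\Theta$. This set has relative volume $\varepsilon^d$, and $\mathbb E_\rho R\le R(\theta^\circ)+\varepsilon$. Telescoping and Jensen's inequality give
$$\sum_{i\le n}\ln\mathbb E_{p_i}e^{-\eta\tilde\ell_i}=\ln\mathbb E_{p_1}e^{-\eta\sum_{i\le n}\tilde\ell_i}\ge d\ln\varepsilon-\eta\sum_{i\le n}\mathbb E_\rho\tilde\ell_i .$$
Combining this with (A.9) and (A.7), we obtain
$$\sum_{i\le n}\mathbb E\bigl[\mathbb E_{p_i}\tilde\ell_i-\mathbb E_\rho\tilde\ell_i\bigr]\le\frac{Cd\ln B}{\varepsilon}+Cn\varepsilon\Gamma .$$
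The vector $\theta_i$ is chosen before prompt $i$ is drawn. By (A.8) and $\mathbb E_UW=1$, the $i$-th summand is therefore at least $\mathbb ER(\theta_i)-R(\theta^\circ)-C\varepsilon\Gamma$. Since $R$ is convex,
$$\mathbb ER(\bar\theta_n)-\inf_\Theta R\le\frac{Cd\ln B}{n\varepsilon}+C\varepsilon\Gamma. \tag{A.10}$$

**Budget and selection.** Take $n=\lceil c_1B/(\Gamma\ln B)\rceil\le B$ for a small constant $c_1$. Then (A.10) is at most $C\varepsilon\Gamma$.

Computing $\bar\theta_n$ requires $n-1$ completed rounds. By (A.7), their conditional expected costs sum to at most $e^{-16}B$ if $c_1$ is small enough. Put $T_*=7B/\ln B$. Apply $e^{16x}\le1+e^{16}x$, valid on $[0,1]$, successively to the variables $T_i/T_*$. Markov's inequality then gives
$$\mathbb P\Bigl(\sum_{i<n}T_i>B/2\Bigr)\le\exp\Bigl(\frac{B-8B}{T_*}\Bigr)=\frac1B .$$
Thus the best available running average has expected excess error at most $C\varepsilon\Gamma$.

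There are at most $B$ candidates, so their pseudo-dimension is at most $\log_2B$. By Theorem 1, applied to fresh prompts, selection adds at most $C\Psi_P(\varepsilon)$.

**Computation.** Rescale so that the inner ball of $\Theta$ has radius one. Bounded predictions then imply $\|z\|\le1$. Since $W\le3/\varepsilon^2\le3B$, the potential defining $p_i$ is convex and $3B^2$-Lipschitz.

By Lemma 1(d) and Hoeffding's inequality, polynomially many samples from $p_i$ give its mean to Euclidean accuracy $\varepsilon$. They also give a valid $s$. The total failure probability over all rounds can be made at most $1/B$. Couple this implementation with one that replaces each failed computation by an exact one. Their expected errors differ by at most $1/B$. The final selection is done by enumeration. ∎

### A.3 Proof of Theorem 3

Draw $u$ with distribution function $\omega$, and replace it by $\delta$ if it equals zero. Let $\nu$ be the law of $b=\pm u$, with an independent fair sign. We apply Lemma 3 with
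$$h(b)=\frac{\delta\operatorname{sgn}(b)}{8\max(|b|,\delta)}.$$
The resulting instances satisfy $\omega_P\le\omega$, and their separation is $\beta=\Psi_\omega(\delta)/8$. It remains to verify (A.11).

Suppose $v_j=0$, and consider a prompt $i$ with representation $z^j$. Let $r_i$ be its number of generations. Let $S_i$ be the number of zeros minus the number of ones among them, and write $u_i=|b_i|$.

Given the transcript and $u_i$, the posterior mean of $\operatorname{sgn}(b_i)$ is $\tanh(S_i\operatorname{artanh}u_i)$, interpreted by continuity at $u_i=1$. Since $\tanh$ is subadditive on $[0,\infty)$, its absolute value is at most $\min(1,|S_i|u_i)$. Therefore
$$\bigl|\mathbb E_v[h(b_i)\mid\text{transcript},u_i]\bigr|\le\frac\delta8\min(1/u_i,|S_i|).$$
Moreover,
$$\min(1/u_i,|S_i|)\le|S_i-b_ir_i|+\min(1/u_i,u_ir_i)\le|S_i-b_ir_i|+\sqrt{r_i}.$$

Conditionally on all prompt parameters and representations, $S_i-b_ir_i$ evolves as a martingale over the learner's requests. Each request to prompt $i$ adds conditional variance at most one. Its final second moment is therefore at most the conditional mean of $r_i$. For an unbounded number of requests, this follows by Fatou's lemma.

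Jensen's inequality now gives
$$\mathbb E_v\sum_{i:z_i=z^j}A_i^2\le\frac{\delta^2}{64}\,\mathbb E_v\sum_{i:z_i=z^j}\bigl(2(S_i-b_ir_i)^2+2r_i\bigr)\le\frac{\delta^2}{16}\,\mathbb E_vB_j .$$
Lemma 3 gives the lower bound $\beta/6=\Psi_\omega(\delta)/48$. ∎

### A.4 Proof of Theorem 4

The sequential row follows from Theorems 1 and 3, since $\Psi_\omega(\delta)=\delta(1+\ln(1/\delta))$ for $\omega(u)=u$.

**Upper bounds.** Run SignedMed with deterministic nonincreasing probabilities $q_l$ and any $K\ge0$ with $4^K\le B/4$. The allocation is then predetermined, and a prompt that cannot be finished need not be started. Inequalities (A.1), (A.2) and (A.5) remain valid.

The condition $\omega_P(u)\le u$ gives
$$\mathbb E\bar w_l\le\int_0^1\frac{du}{1+4^lu^2}\le C2^{-l}.$$
Since $\Delta_k\le1$, we have $\mathbb E[\Delta_k\Delta_l]\le C2^{-l}$. The excess error is therefore at most
$$C\delta\Bigl(\sum_{l=0}^K4^lq_l\Bigr)^{1/2}\Bigl(\sum_{l=0}^K\frac{2^{-l}}{q_l}\Bigr)^{1/2}+C2^{-K}.$$

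- Take $q_l=1$ and the largest $K$ with $2^K\le(2\delta)^{-1/2}$. This is equal repetition with sample-median labels. Its error is at most $C(\delta2^K+2^{-K})\le C\delta^{1/2}$.
- Take $q_l=2^{-3l/2}$ and the largest $K$ with $2^K\le(2\delta)^{-2/3}$. The error is at most $C(\delta2^{K/2}+2^{-K})\le C\delta^{2/3}$.

**Predetermined lower bound.** Use the law $\nu$ and the functions $h_k$ of Lemma 4. The profile condition holds because
$$\nu(|b|\le u)=\frac2\pi\arcsin u\le u.$$
Put $n=\lceil\delta^{-2/3}\rceil$, and let $h$ be the average of $h_k$ over the $n$ odd integers in $(2n,4n)$. Then $|h|\le1/2$ and $\beta\ge1/(4\pi n)$.

Suppose $v_j=0$, and condition on the representations and the allocation. By Lemma 4, a prompt with representation $z^j$ and $r_i\ge1$ generations has
$$\mathbb E_vA_i^2\le\frac1{8n}e^{-2n^2/r_i}\le\frac{r_i}{16n^3}\le\frac{\delta^2r_i}{16}.$$
Thus (A.11) holds, and Lemma 3 gives $c\delta^{2/3}$.

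**Equal-repeats lower bound.** Fix $r$. First use the same $\nu$ with $h=h_k$, where $k$ is the least odd integer with $k^2\ge2r\ln(2/\delta^2)$. Lemma 4 bounds the second moment of each relevant $A_i$ by $\delta^2/16$, so (A.11) holds. Lemma 3 gives the lower bound
$$c\big/\sqrt{r\ln(2/\delta^2)}.$$

Next, let $\nu$ be uniform on $\{-1,1\}$, which also satisfies the profile condition. Take $h(b)=b\min(1/2,\delta\sqrt r/4)$. Then $A_i^2\le\delta^2r/16$, so Lemma 3 gives $c\min(1,\delta\sqrt r)$.

If $\delta\sqrt r\le1$, the larger of these two bounds is at least their geometric mean,
$$c\,\delta^{1/2}[\ln(2/\delta^2)]^{-1/4}.$$
Otherwise, the second bound is already a constant. ∎

### A.5 Useful Lemmas

**Lemma 1 (Published results).**

*(a)* (Massart, 1990.) *The empirical distribution function of $n$ independent samples from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty\ge y)\le2e^{-2ny^2}$ for $y>0$.*

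*(b)* (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) *Let $\mathcal G$ be a pointwise measurable class with pseudo-dimension at most $d$ and envelope $V$. For i.i.d. $\xi_i$,*
$$\mathbb E\sup_{g\in\mathcal G}\Bigl|\sum_{i\le n}(g(\xi_i)-\mathbb Eg)\Bigr|^2\le Cdn\,\mathbb EV^2.$$

*(c)* (Borell, 1974.) *A log-concave real random variable $X$ with $\mathbb E|X|\le s$ satisfies $\mathbb Ee^{|X|/(Cs)}\le2$.*

*(d)* (Lovász and Vempala, 2007.) *Let a convex body in $\mathbb R^d$ have a membership oracle and lie between known concentric balls of radii $1$ and $\chi$. Let $H$ be a convex, $\Lambda$-Lipschitz function with an evaluation oracle. The density proportional to $e^{-H}$ on the body can be sampled within total variation $\zeta$ in time $\operatorname{poly}(d,\chi,\Lambda,1/\zeta)$.*

**Lemma 2 (Uniform convergence under a hard budget).** *Let $(z_i,\hat\ell_i,T_i,V_i)$ be i.i.d., with $1\le T_i\le B/4$. Suppose that $\hat\ell_i$ is continuous and piecewise linear, with $|\hat\ell_i(0)|\le V_i$ and $\int_0^1|\hat\ell_i'|\le V_i$. Let $N=\max\{n:\sum_{i\le n}T_i\le B\}$. Then*
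$$\mathbb E\sup_{f\in\mathcal F}\Bigl|\frac1N\sum_{i\le N}\hat\ell_i(f(z_i))-\mathbb E\hat\ell(f(z))\Bigr|\le C\delta\sqrt{\mathbb ET\cdot\mathbb EV^2}.$$

*Proof.* Write $\hat\ell(a)=\hat\ell(0)+G^+(a)-G^-(a)$, where $G^\pm(a)=\int_0^a(\hat\ell')_\pm$. The functions $G^\pm$ are continuous, nondecreasing and bounded by $V$.

For a fixed observation and a fixed $y$, the condition $G^\pm(f(z))>y$ is equivalent to $f(z)>t$ for some real $t$. Hence both composed classes have pseudo-dimension at most $d$.

Let
$$D_n=\sup_f\Bigl|\sum_{i\le n}\bigl(\hat\ell_i(f(z_i))-\mathbb E\hat\ell(f(z))\bigr)\Bigr|.$$
This is a nonnegative submartingale. Lemma 1(b) and Doob's inequality give
$$\mathbb E\max_{2^j\le n<2^{j+1}}(D_n/n)^2\le Cd\,2^{-j}\,\mathbb EV^2 .$$

Put $n_0=B/\mathbb ET$. The multiplicative Chernoff bound for the variables $4T_i/B\in[0,1]$ gives $\mathbb P(N<n)\le(en/n_0)^4$. Apply Cauchy–Schwarz on each event $\{2^j\le N<2^{j+1}\}$:
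$$\mathbb E\frac{D_N}N\le C\sqrt{d\,\mathbb EV^2}\sum_{j\ge0}2^{-j/2}\min\bigl(1,(2^j/n_0)^2\bigr)\le C\sqrt{d\,\mathbb EV^2/n_0}.\qquad∎$$

**Lemma 3 (Reduction to testing).** *Suppose that $\mathcal F$ contains a $d$-cube. Let $\nu$ be a symmetric law on $[-1,1]\setminus\{0\}$. Let $h$ be odd, with $|h|\le1/2$ and $\beta=\int h(b)\operatorname{sgn}(b)\,d\nu\ge0$.*

*For $v\in\{-1,0,1\}^d$, define an instance $P_v$ as follows. Choose $j$ uniformly, set $z=z^j$, and draw a hidden parameter $b\sim(1+v_jh)\nu$. The prompt has length $0$ with probability $(1+b)/2$, and length $1$ otherwise. Every $P_v$ has profile $u\mapsto\nu(|b|\le u)$.*

*Given a learner, let $B_j$ count its generations on prompts with representation $z^j$. Let $\mathcal L_i(b)$ be the likelihood of the lengths observed on prompt $i$, and put*
$$A_i=\frac{\int h\mathcal L_i\,d\nu}{\int\mathcal L_i\,d\nu}.$$
*Suppose that $\mathbb E_v\sum_jB_j\le B$ for all $v$, and that*
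$$\mathbb E_v\sum_{i:z_i=z^j}A_i^2\le\frac{\delta^2}{16}\,\mathbb E_vB_j\qquad\text{whenever }v_j=0. \tag{A.11}$$
*Then $\max_v\mathcal E_{P_v}(\hat f)\ge\beta/6$.*

*Proof.* A prompt has $\mu(t)=b$ on $[0,1)$. Since $h$ is odd, the law of $|b|$ does not depend on $v$. This gives the stated profile.

Clipping $\hat f$ to $[0,1]$ cannot increase its error. For $a\in[0,1]$, we have $|a-m|=m+a\operatorname{sgn}(b)$. Because $\mathcal F$ contains the cube,
$$R(\hat f)-\inf_{\mathcal F}R=\frac\beta d\sum_j\Bigl[\mathbf 1\{v_j=1\}\hat f(z^j)+\mathbf 1\{v_j=-1\}\bigl(1-\hat f(z^j)\bigr)\Bigr]. \tag{A.12}$$

Let $Q_v$ be the law of the transcript, including the learner's randomness. Fix $v$ with $v_j=0$, and let $v^\pm$ replace that coordinate by $\pm1$. The learner's choices contribute the same likelihood factors under every instance. Integrating out the independent prompt parameters therefore gives
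$$\frac{dQ_{v^\pm}}{dQ_v}=\prod_{i:z_i=z^j}(1\pm A_i).$$
Unsampled prompts have $A_i=0$. The same factorization shows that $A_i=\mathbb E_v[h(b_i)\mid\text{transcript}]$ when $z_i=z^j$.

Pinsker's inequality and $|A_i|\le1/2$ yield
$$\begin{aligned}
\mathrm{TV}(Q_{v^+},Q_{v^-})^2&\le\mathrm{KL}(Q_v\|Q_{v^+})+\mathrm{KL}(Q_v\|Q_{v^-})\\
&=-\mathbb E_v\sum_{i:z_i=z^j}\ln(1-A_i^2)\le\frac43\cdot\frac{\delta^2}{16}\,\mathbb E_vB_j .
\end{aligned}$$

Now draw $v$ uniformly from $\{-1,0,1\}^d$. Then $\sum_j\mathbb E[B_j\mid v_j=0]\le3B$. Averaged over $j$ and the other coordinates, the squared total variation is at most $\delta^2B/(4d)=1/4$. The average total variation is thus at most $1/2$.

For fixed other coordinates, the $j$-th bracket in (A.12) has expectation at least $(1-\mathrm{TV})/3$. The average excess error is therefore at least $\beta/6$. ∎

The last lemma is the classical beta-binomial diagonalization (see Diaconis et al., 2008). We include its short proof.

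**Lemma 4 (Attenuation of oscillations).** *Let $\nu$ be the law of $b=\cos\vartheta$, with $\vartheta$ uniform on $[0,\pi]$. For odd $k\ge1$, put*
$$h_k(b)=\tfrac12\sin(k\pi/2)\cos(k\arccos b).$$
*Then $h_k$ is odd, $|h_k|\le1/2$, and $\int h_k\operatorname{sgn}\,d\nu=1/(\pi k)$.*

*If $X\mid b\sim\mathrm{Bin}(r,(1+b)/2)$, then the variables $\mathbb E[h_k(b)\mid X]$ are mutually orthogonal. Their second moments are at most $e^{-k^2/(2r)}/8$.*

*Proof.* The first claims follow from the definition and integration in $\vartheta$. The same integration gives $\int h_k^2\,d\nu=1/8$.

The variable $p=(1+b)/2$ has law $\mathrm{Beta}(1/2,1/2)$, so for every integer $k\ge0$,
$$\mathbb E[p^k\mid X]=\prod_{i=0}^{k-1}\frac{X+1/2+i}{r+1+i}.$$
Also, $\mathbb E[X^k\mid p]$ is a polynomial of degree at most $k$, whose coefficient of $p^k$ is $\prod_{i<k}(r-i)$.

Hence the self-adjoint operator $g\mapsto\mathbb E[\mathbb E[g(b)\mid X]\mid b]$ preserves polynomials of degree at most $k$. It multiplies their degree-$k$ coefficient by
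$$\lambda_k=\prod_{i=0}^{k-1}\frac{r-i}{r+1+i}.$$
The orthogonal polynomials $\cos(k\arccos b)$ are therefore eigenfunctions with eigenvalues $\lambda_k$. This proves orthogonality and shows that the second moments equal $\lambda_k/8$.

If $k>r$, then $\lambda_k=0$. Otherwise, the $i$-th factor is at most $1-(2i+1)/(2r)$, so $\lambda_k\le e^{-k^2/(2r)}$. ∎
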